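# The Distribution of the Number of False Zeros of Kernel Estimates via a Weighted Leadbetter–Cryer Integral

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution of the number of false change points of an oversmoothed kernel regression estimate is determined asymptotically. For minimum variance kernels, the probability of a wrong count is asymptotic to $3/(2\pi)$ times the expected excess, and the conditional law of the excess is found in closed form. The known formula for the expectation is extended to halfwidths which tend to zero arbitrarily slowly.

## 1 Local Moments of Kernel Smoothers

A kernel estimate can be close to a regression function $f$ and still have the wrong shape. The zeros of $f^{(\ell)}$ are called $\ell$-change points, so that $\ell=1$ gives extrema and $\ell=2$ gives inflection points. Suppose that $f$ has $K$ of them, $x_1,\dots,x_K$, and that the estimate has $\hat K$.

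For density estimates, Mammen, Marron & Fisher (1992) and Mammen (1995) evaluated ${\bf E}[\hat K]$, and Konakov & Mammen (1997) treated higher dimensions. Hall, Minnotte & Zhang (2004) studied the spurious modes produced by compactly supported kernels. For regression with $N$ observations, kernel $\kappa$, halfwidth $h$, design density $F'$ and noise variance $\sigma^2$, Riedel (1997, Theorem 7) gave the formula

$$
{\bf E}[\hat K]-K\sim 2\sum_{k=1}^K H(z_k),\qquad
z_k^2=\frac{|f^{(\ell+1)}(x_k)|^2NF'(x_k)h^{2\ell+3}}{\sigma^2\|\kappa^{(\ell+1)}\|^2}. \tag{1}
$$

Here $H(z)=\phi(z)/z+\Phi(z)-1$, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $\|\cdot\|$ is the $L_2$ norm. He considered both bounded $z_k$ and, under a Hölder condition, a limited range of halfwidths with $z_k\to\infty$.

An expectation does not determine the probability of a wrong shape, because rare false zeros may come in clusters. In this note we find the asymptotics of every tail probability of $\hat K$. If $\kappa^{(\ell+1)}$ has a jump, the result is

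$$
{\bf P}[\hat K\ge K+2j+2]\ \sim\ \frac3\pi\,\frac{\binom{2j}{j}}{(2j+1)16^j}\ \sum_{k=1}^K H(\zeta_k),\qquad j=0,1,2,\dots,
$$

where $\zeta_k$ is a corrected form of $z_k$. For a regular design this holds whenever $h\to0$ and $Nh^{2\ell+3}\to\infty$, with no Hölder condition. Theorem 7 also covers smoother kernels, for which the constants are different. Corollary 8 gives the exact range of validity of (1) over Hölder classes.

Let $F_N$ be the empirical distribution of the design points $t_i\in[0,1]$, and let $F$ be its limit. The estimate of $f^{(\ell)}$ is

$$
Z(t)=\frac1{Nh^{\ell+1}}\sum_{i=1}^N\frac{w_iy_i}{F'(t_i)}\,\kappa^{(\ell)}\!\Big(\frac{t-t_i}{h}\Big),
$$

and $\hat K$ is its number of zeros in $[h,1-h]$. Set $D_N=\max\{\sup|F_N-F|,\ \max_i|w_i-1|\}$, and note that $D_N\ge 1/(2N)$.

**Assumption A.** *The data are $y_i=f(t_i)+\sigma e_i$, with independent standard normal $e_i$. The density $F'$ is positive and Lipschitz on $[0,1]$. The function $f$ is in $C^{\ell+1}[0,1]$, and $f^{(\ell)}$ has exactly $K\ge1$ zeros, all simple and interior.*

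*The kernel $\kappa\in C^\ell(\mathbb R)$ vanishes outside $[-1,1]$, with $\int\kappa=1$ and $\int s\kappa(s)ds=0$. The function $\kappa^{(\ell)}$ is the integral of a right-continuous function $\kappa^{(\ell+1)}$ of bounded variation with finitely many jumps. Finally,*

$$
h\to0,\qquad \liminf Nh^{2\ell+3}>0,\qquad ND_Nh^{\ell+1}\to0 .
$$

The last condition is automatic for regular designs, where $D_N=O(1/N)$. With $\varepsilon=D_N/h$, it gives

$$
z_k^2D_N/h^{\ell+2}\to0,\qquad z_k^2\varepsilon=o(h^{\ell+1}). \tag{2}
$$

As in Riedel (1997), sums are replaced by integrals using Koksma's inequality. For $G$ of bounded variation and $n=1,2$, it bounds $|N^{-1}\sum w_i^nG(t_i)-\int G\,dF|$ by $C(\|G\|_{TV}+\|G\|_\infty)D_N$. Hence, for $a,b\in\{0,1\}$ and uniformly on $[h,1-h]$,

$$
{\bf E}Z^{(a)}(t)=\int f^{(\ell+a)}(t-hs)\kappa(s)\,ds+O(D_N/h^{\ell+1+a}), \tag{3}
$$

$$
{\bf Cov}[Z^{(a)}(t),Z^{(b)}(t')]=\frac{\sigma^2}{Nh^{2\ell+1+a+b}}
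\left[\int\frac{\kappa^{(\ell+a)}(\frac{t-r}h)\,\kappa^{(\ell+b)}(\frac{t'-r}h)}{hF'(r)}\,dr+O(\varepsilon)\right]. \tag{4}
$$

In particular, the correlation of $Z(t)$ and $Z'(t)$ tends to zero uniformly. Let ${\bf a}(t)$ and ${\bf C}(t)$ be the mean and covariance matrix of $(Z(t),Z'(t))$. Define

$$
Q_N(t)={\bf a}(t)^T{\bf C}(t)^{-1}{\bf a}(t),\qquad \zeta_k^2=\inf_{|t-x_k|\le h}Q_N(t).
$$

Thus $\zeta_k\ge0$ is the distance, in standard deviations, to a double zero near $x_k$. We also put $\omega_N=h+\sup_{|t-t'|\le h}|f^{(\ell+1)}(t)-f^{(\ell+1)}(t')|$.

Fix $k$ and $A\ge2$, write $z=z_k$, and rescale:

$$
X(u)=\frac{z\,Z(x_k+hu)}{h\,f^{(\ell+1)}(x_k)},\qquad |u|\le A .
$$

A crossing in the wrong direction is now a downcrossing of $X$. Let $g_a=\kappa^{(\ell+a)}/\|\kappa^{(\ell+1)}\|$ and $\lambda=1/\|g_0\|$. Define $\tau$ by $\tau(-A-2)=0$ and $\tau'(s)=F'(x_k)/F'(x_k+hs)$. The integral approximations to the moments of $X$ are

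$$
m(u)=\frac{z}{hf^{(\ell+1)}(x_k)}\int f^{(\ell)}(x_k+h(u-s))\kappa(s)\,ds,\qquad
c_{ab}(u,u')=\int g_a(u-s)g_b(u'-s)\tau'(s)\,ds .
$$

Put ${\bf m}=(m,m')^T$, $\Sigma(u)=(c_{ab}(u,u))$ and $q={\bf m}^T\Sigma^{-1}{\bf m}$. Let $\|\cdot\|_*$ denote the sum of the $L_\infty[-A,A]$ norms of a function and its first two weak derivatives.

**Lemma 1.** *Under Assumption A, uniformly on $[-A,A]$:*

*i) ${\bf E}(X,X')^T={\bf m}+o(1/z)$ and ${\bf Cov}[X^{(a)}(u),X^{(b)}(u')]=c_{ab}(u,u')+o(z^{-2})$.*

*ii) The norms $\|{\bf m}/z-(u,1)^T\|_*$, $\|\Sigma-{\rm diag}(\lambda^{-2},1)\|_*$ and $\|q/z^2-1-\lambda^2u^2\|_*$ are $O(\omega_N)$.*

*iii) $Q_N(x_k+hu)=q(u)+o(1)$. For large $N$, $q$ has a unique minimizer $u_*=O(\omega_N)$, and*

$$
\zeta_k^2=q(u_*)+o(1)=z^2[1+O(\omega_N)]+o(1).
$$

*Proof.* Part i) follows from (2)–(4).

For ii), we use the following fact. The convolution of a bounded function with a compactly supported function of bounded variation is Lipschitz, with constant at most the sup norm of the first times the total variation of the second.

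On $[-A-2,A+2]$, the function $\theta(s)=f^{(\ell+1)}(x_k+hs)/f^{(\ell+1)}(x_k)-1$ is $O(\omega_N)$, while $\tau'-1$ and $\tau''$ are $O(h)$. With $\Theta(u)=\int_0^u\theta$, we have

$$
m/z-u=\kappa*\Theta,\qquad m'/z-1=\kappa*\theta,\qquad m''/z=\kappa'*\theta,
$$

$$
\Sigma_{ab}=(g_ag_b)*\tau',\qquad \Sigma_{ab}'=(g_ag_b)*\tau''.
$$

Since $\kappa'$ and $g_ag_b$ have bounded variation and $\int g_0g_1=0$, the first two bounds follow. The product rule gives the third.

In particular, $q''=2\lambda^2z^2[1+O(\omega_N)]$ and $q'(0)=O(z^2\omega_N)$. Together with i), this yields iii). $\Box$

## 2 Clusters of Zero Crossings

The Leadbetter–Cryer integral counts zeros. Its weighted form also describes the path seen from a zero.

**Theorem 2 (Weighted Rice formula; Azaïs & Wschebor 2009, Theorems 6.2 and 6.4).** *Let $X$ be a Gaussian process on a compact interval. Suppose its paths are continuous and piecewise $C^1$, with finitely many nonrandom break points, and that $(X(u),X'(u))$ has a density $\varphi_u$ for every $u$. Then almost surely all zeros are simple, and for Borel $\Psi\ge0$,*

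$$
{\bf E}\!\!\sum_{X(u)=0,\ X'(u)<0}\!\!\Psi(u,X)=\int\!\!\int_0^\infty y\,\varphi_u(0,-y)\,{\bf E}[\Psi(u,X)\mid X(u)=0,X'(u)=-y]\,dy\,du .
$$

The cited theorems treat bounded continuous weights on intervals of smoothness, and simplicity of the zeros is Bulinskaya's lemma. Both sides are measures in $(u,X)$, so the identity extends to Borel weights and can be summed over the pieces.

We write the right side as $\int\rho(u){\bf E}_u[\Psi]\,du$, where $\rho(u)=\int_0^\infty y\varphi_u(0,-y)dy$. The law ${\bf P}_u$ is the Slepian model at a downcrossing (Kac & Slepian 1959).

We next define the limit of this model. Let $B_\alpha$ be fractional Brownian motion with ${\bf E}|B_\alpha(s)-B_\alpha(s')|^2=|s-s'|^\alpha$, where $1\le\alpha\le2$. Let $v$ be independent of $B_\alpha$, with density $ve^{-v}$ on $(0,\infty)$. Set

$$
V(s)=-v+s^\alpha+\sqrt2B_\alpha(s),\qquad G(s)=\int_0^sV ,
$$

and let $p_j(\alpha)$ be the probability that $G$ has exactly $j$ downcrossings of zero in $(0,\infty)$. The zeros of $G$ are simple and $V(s)\to\infty$ almost surely, so $\sum_jp_j(\alpha)=1$. For $\alpha=2$, $G$ is a cubic whose only positive zero is an upcrossing, so $p_0(2)=1$.

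For $\alpha=1$, $G$ is integrated Brownian motion with drift. We use the renewal equation and Bessel transform which McKean (1963) introduced for the driftless process and which Lachal (1997) applied to its successive zeros. With drift, the probability of no return was found by Atkinson & Clifford (1994) and Burkhardt (2008). We know of no earlier statement of the following law.

**Theorem 3.** *For $j\ge0$,*

$$
p_j(1)=\frac3\pi\,\frac{\binom{2j}{j}}{(2j+1)16^j}.
$$

*Proof.* Start $(G,V)$ at $(0,-x)$. By the strong Markov property, the speeds at successive downcrossings form a killed Markov chain. Let $R$ be its kernel and $U=\sum_{n\ge1}R^n$, so that $U=R+RU$.

The variable $V(s)$ is $N(s-x,2s)$. Given $V(s)=-y$, the variable $G(s)$ is $N(-(x+y)s/2,\ s^3/6)$. Put $r^2=x^2+xy+y^2$. Theorem 2, applied on intervals increasing to $(0,\infty)$, shows that $U$ has density

$$
U(x,y)=y\int_0^\infty\frac{\sqrt3}{2\pi s^2}\exp\Big(\frac{x-y}2-\frac{r^2}s-\frac s4\Big)ds
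=\frac{\sqrt3}{2\pi}\,y\,e^{(x-y)/2}\,\frac{K_1(r)}r ,
$$

where $K_\nu$ is the modified Bessel function. Let $\psi(x)=xe^{-x/2}$, $\tilde R=\psi R\psi^{-1}$ and $\Pi=\psi U\psi^{-1}$. Then

$$
\Pi(x,y)=\frac{\sqrt3\,x}{2\pi}\frac{K_1(r)}r,\qquad \Pi=\tilde R+\tilde R\,\Pi,\qquad 0\le\tilde R\le\Pi. \tag{5}
$$

The Poisson kernel of the equation $\nabla^2\mathcal U=\mathcal U$ in the upper half-plane is $dK_1(r)/(\pi r)$, where $d$ is the height of the interior point and $r$ its distance from the boundary point. Thus $\Pi(x,y)$ is this kernel from $xe^{2\pi i/3}$ to $y>0$. In particular, $\Pi1\le1$.

For $\gamma>0$, the function

$$
\mathcal U(xe^{i\vartheta})=K_{i\gamma}(x)\,\frac{\sinh\gamma(\pi-\vartheta)}{\sinh\pi\gamma}
$$

is a bounded solution. Its boundary values are $K_{i\gamma}$ on the positive axis and zero on the negative axis. Evaluating its Poisson representation at $\vartheta=2\pi/3$ gives

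$$
\Pi K_{i\gamma}=\frac{\sinh(\pi\gamma/3)}{\sinh\pi\gamma}K_{i\gamma}=\frac{K_{i\gamma}}{\chi-1},\qquad \chi=4\cosh^2(\pi\gamma/3).
$$

By (5), $\tilde RK_{i\gamma}=K_{i\gamma}/\chi$.

Now start from $K_{i\gamma}(x)=\int_0^\infty e^{-x\cosh w}\cos\gamma w\,dw$. For $0\le b<\pi/2$, a contour shift gives $|K_{i\gamma}(x)|\le e^{-b\gamma}K_0(x\cos b)$. Fourier inversion and analytic continuation give $\int_0^\infty K_{i\gamma}(x)\cosh b\gamma\,d\gamma=\frac\pi2e^{-x\cos b}$. Differentiating at $b=\pi/3$, we obtain

$$
\psi(x)=\frac4{\sqrt3\,\pi}\int_0^\infty\gamma\sinh\frac{\pi\gamma}3\,K_{i\gamma}(x)\,d\gamma .
$$

We also need the classical integral

$$
\int_0^\infty e^{-x/2}K_{i\gamma}(x)\,dx=\int_0^\infty\frac{\cos\gamma w}{\cosh w+1/2}\,dw=\frac{2\pi}{\sqrt3\,(\chi-1)}.
$$

The probability of at least $j$ downcrossings is therefore

$$
\int_0^\infty xe^{-x}R^j1\,dx=\int_0^\infty e^{-x/2}\tilde R^j\psi\,dx=\frac83\int_0^\infty\frac{\gamma\sinh(\pi\gamma/3)}{(\chi-1)\chi^j}\,d\gamma .
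$$

Fubini's theorem applies because $|K_{i\gamma}(x)|\le Ce^{-2\pi\gamma/5}x^{-1/2}$, and because $K_1(r)\le1/r$ implies $\Pi[x^{-1/2}]\le Cx^{-1/2}$.

Subtract consecutive terms, put $w=\pi\gamma/3$, and integrate by parts:

$$
p_j(1)=\frac{24}{\pi^2}\int_0^\infty\frac{w\sinh w}{(2\cosh w)^{2j+2}}\,dw=\frac{6}{\pi^2\,4^j(2j+1)}\int_0^\infty\frac{dw}{\cosh^{2j+1}w}.
$$

The last integral equals $\frac\pi2\binom{2j}j4^{-j}$. $\Box$

The kernel determines $\alpha$ through $\Delta(t)=\frac12\|g_1(\cdot+t)-g_1\|^2$. Plancherel's identity, restricted to low frequencies, shows that

$$
\Delta(t)\ge ct^2\qquad(0\le t\le2A). \tag{6}
$$

Also, $2\Delta(t)=\iint(t-|r-r'|)_+\,dg_1(r)\,dg_1(r')$. By dominated convergence, $2\Delta(t)/t$ tends to the sum of the squared jumps of $g_1$. Jumps at $\pm1$ are included here and below.

**Assumption B.** *$Nh^{2\ell+3}\to\infty$, and $\Delta$ is regularly varying at zero with index $\alpha$. If $\kappa^{(\ell+1)}$ has no jump, then $h^{\ell+1}\log N$ is bounded.*

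Necessarily $1\le\alpha\le2$. A jump gives $\Delta(t)\sim ct$, so $\alpha=1$. If $\kappa^{(\ell+1)}$ has a weak derivative in $L_2(\mathbb R)$, then $\alpha=2$. For $\kappa\propto(1-s^2)_+^{\ell+1+b}$ with $0<b<1/2$, rescaling near $\pm1$ gives $\alpha=1+2b$.

Following the scaling of Pickands (1969), let $\delta\to0$ be the least positive solution of $z^2\Delta(\delta)=1$. Potter's bounds (Bingham, Goldie & Teugels 1987, Theorem 1.5.6) give

$$
c\min(s^{3\alpha/4},s^{5\alpha/4})\le\frac{\Delta(\delta s)}{\Delta(\delta)}\le C\max(s^{3\alpha/4},s^{5\alpha/4}),\qquad 0<\delta s\le2A. \tag{7}
$$

**Lemma 4.** *Let Assumptions A and B hold. Let $u=u_N\in[-1,1]$, $S_N=(A-u)/\delta$, $\tilde X=X-{\bf E}X$, and*

$$
W_N(s)=z[\tilde X'(u+\delta s)-\tilde X'(u)].
$$

*On each compact interval, $W_N$ is uniformly within $o_P(1)$ of a continuous process which converges in law to $\sqrt2B_\alpha$. Moreover, $\sup_{1\le s\le S_N}s^{-2\alpha/3}|W_N(s)|=O_P(1)$.*

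*Proof.* We have $\tilde X'(u)=\sum d_ie_ig_1(u-s_i)$, where $s_i=(t_i-x_k)/h$ and $d_i^2=w_i^2F'(x_k)/(NhF'(t_i)^2)$. Let $\tau_N(s)=\sum_{-A-2<s_i\le s}d_i^2$. Koksma's inequality gives $|\tau_N-\tau|\le C\varepsilon$.

Realize the partial sums $\sum_{-A-2<s_i\le s}d_ie_i$ as $B(\tau_N(s))$, for a Brownian motion $B$. Then $\tilde X'(u)=\int B(\tau_N(u-r))\,dg_1(r)$. We compare this with the continuous process

$$
Y(u)=\int B(\tau(u-r))\,dg_1(r)=\int g_1(u-s)\,dB(\tau(s)).
$$

Let $W_N^\circ(s)=z[Y(u+\delta s)-Y(u)]$, and let $1\le S\le S_N$.

The expected modulus of continuity of $B$ at lag $\eta$, on an interval of length $L$, is at most $C[\eta\log(2+L/\eta)]^{1/2}$. Applying this for each $r$ and integrating against $|dg_1|$ gives

$$
{\bf E}\sup_{s\le S}|W_N-W_N^\circ|\le C\,[z^2\varepsilon\log(2+\delta/\varepsilon)]^{1/2}(1+\log S)^{1/2}. \tag{8}
$$

The bracket tends to zero by (2). If there is a jump, this is because $\delta\asymp z^{-2}$ and $z^2\varepsilon\to0$. Otherwise the bracket is $o(h^{\ell+1}\log N)$.

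Next,

$$
{\bf E}|W_N^\circ(s)-W_N^\circ(s')|^2=2[1+O(h)]\,\frac{\Delta(\delta|s-s'|)}{\Delta(\delta)}\to2|s-s'|^\alpha .
$$

By (7), this variance is at most $CS^{\alpha/2}|s-s'|^{3\alpha/4}$ on $[0,S]$. Kolmogorov's criterion gives tightness, and hence convergence in law. The Sudakov–Fernique comparison with fractional Brownian motion gives ${\bf E}\sup_{s\le S}|W_N^\circ|\le CS^{5\alpha/8}$.

By (8), the same bound holds for $W_N$. Since $5/8<2/3$, summing over dyadic intervals proves the last claim. $\Box$

Let $J(u)$ be the number of downcrossings of $X$ in $(u,A]$.

**Theorem 5.** *Under Assumptions A and B, for fixed $j\ge0$ and $L>0$,*

$$
{\bf P}_u[J(u)=j]\to p_j(\alpha)\qquad\text{uniformly for }|u-u_*|\le L/z .
$$

*Proof.* Take any sequence $u=u_N$ in this range. Then $u\to0$.

By Lemma 1, the conditional law of $X'(u)$ given $X(u)=0$ has mean $z[1+o(1)]$ and variance $1+o(1)$. Under ${\bf P}_u$, write $X'(u)=-v_N/z$. The density of $v_N$ is proportional to

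$$
v\exp\{-[1+o(1)]v-[1+o(1)]v^2/(2z^2)\},
$$

where the $o(1)$ terms do not depend on $v$. Hence $v_N$ converges in law to $v$.

Let $\tilde X$ be an unconditioned centered copy of $X$, independent of $v_N$. Put

$$
{\bf c}(t)=\begin{pmatrix}c_{01}(u,u+t)\\ c_{11}(u,u+t)\end{pmatrix},\qquad
\beta=\Sigma^{-1}{\bf m},\qquad
{\bf r}=\begin{pmatrix}\tilde X(u)\\ \tilde X'(u)+v_N/z\end{pmatrix},
$$

where functions without an argument are evaluated at $u$. Then $\beta_0=o(z)$, $\beta_1\sim z$ and ${\bf r}=O_P(1)$. Gaussian regression and Lemma 1 i) represent the process under ${\bf P}_u$ as

$$
X'(u+t)=m'(u+t)-{\bf c}(t)^T\beta+\tilde X'(u+t)-{\bf c}(t)^T\Sigma^{-1}{\bf r}+o_P(1/z). \tag{9}
$$

Here and below, errors are uniform for $0\le t\le A-u$. We claim that

$$
\begin{aligned}
m'(u+t)&=m'+m''t+o(z)t^2,\\
c_{01}(u,u+t)&=\Sigma_{01}+(\Sigma_{01}'-\Sigma_{11})t+O(t^2),\\
c_{11}(u,u+t)&=\Sigma_{11}+\tfrac12\Sigma_{11}'t-[1+o(1)]\Delta(t).
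\end{aligned} \tag{10}
$$

The first line is Lemma 1 ii). For the second, the $t$-derivative of the left side is $\int\partial_s[g_0(u-s)\tau'(s)]\,g_1(u+t-s)\,ds$. This is uniformly Lipschitz in $t$ and equals $\Sigma_{01}'-\Sigma_{11}$ at $t=0$. The third line follows from (6), Lemma 1 ii) and the polarization identity

$$
c_{11}(u,u+t)=\tfrac12[\Sigma_{11}(u)+\Sigma_{11}(u+t)]-[1+O(h)]\Delta(t).
$$

Since $m'=\beta_0\Sigma_{01}+\beta_1\Sigma_{11}$, equations (6) and (10) give

$$
m'(u+t)-{\bf c}(t)^T\beta=\mu_Nt+[1+o(1)]z\Delta(t),\qquad
\mu_N=m''-\beta_0(\Sigma_{01}'-\Sigma_{11})-\tfrac12\beta_1\Sigma_{11}' .
$$

For large halfwidths the separate terms of $\mu_N$ can diverge, but their sum cannot. Using $\Sigma_{00}'=2\Sigma_{01}$ and the expression for $m'$ just given, we find

$$
q'(u)=2\beta^T{\bf m}'-\beta^T\Sigma'\beta=2\beta_1\mu_N .
$$

Since $|q'(u)|\le Cz^2|u-u_*|\le CLz$, it follows that $\mu_N=O(1)$.

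We also have ${\bf c}(0)^T\Sigma^{-1}=(0,1)$. By (10), ${\bf c}(t)^T\Sigma^{-1}{\bf r}$ therefore equals $\tilde X'(u)+v_N/z$, plus a linear term with $O_P(1)$ slope, plus $O_P(1)\Delta(t)$. Thus (9) becomes

$$
V_N(s):=zX'(u+\delta s)=-v_N+[1+o_P(1)]\frac{\Delta(\delta s)}{\Delta(\delta)}+W_N(s)+\Gamma_Nz\delta s+o_P(1), \tag{11}
$$

uniformly on $[0,S_N]$, where $\Gamma_N=O_P(1)$ does not depend on $s$.

For $s\ge1$, (6) and (7) give $z\delta s\le C[\Delta(\delta s)/\Delta(\delta)]^{1/2}\le Cs^{5\alpha/8}$. By Lemma 4, with probability tending to one,

$$
V_N(s)\ge cs^{3\alpha/4}-O_P(1)s^{2\alpha/3}\qquad(1\le s\le S_N).
$$

The probability of a downcrossing with $s>T$ therefore vanishes as $N\to\infty$ and then $T\to\infty$.

It remains to count the downcrossings of $\int_0^sV_N$ in $(0,T]$. This count is locally constant, in the uniform norm, at any continuous $V$ with $V(0)<0$ whose integral has only simple zeros and no downcrossing at $T$.

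If $\alpha<2$, then $z\delta=\delta/\sqrt{\Delta(\delta)}\to0$. By (11) and Lemma 4, $V_N$ converges in law to $V$ on $[0,T]$, and $V$ has the required properties almost surely. Letting $T\to\infty$ proves the claim.

If $\alpha=2$, then $z\delta$ is bounded by (6). So $V_N$ is tight, and every subsequential limit has the form $-v+bs+s^2$ with $b$ random. Its integral $s(-v+bs/2+s^2/3)$ has exactly one positive zero, a simple upcrossing. Hence ${\bf P}_u[J(u)=0]\to1$. $\Box$

## 3 Distribution of the number of false change points

We first dispose of zeros far from the true change points, in the manner of Riedel (1997, Theorem 6). Let $I_k=[x_k-Ah,x_k+Ah]$. Let $J_k$ count the zeros of $Z$ in $I_k$ at which $Z'$ and $f^{(\ell+1)}(x_k)$ have opposite signs. Put $\bar z=\max_kz_k$.

**Lemma 6.** *Under Assumption A there are $c,C,A_0>0$ such that, for each $A\ge A_0$ and all large $N$,*

$$
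{\bf E}\Big|\hat K-K-2\sum_kJ_k\Big|\le C\exp(-cA^2\bar z^2).
$$

*Proof.* Let $d(t)=\min_k|t-x_k|$, so that $|f^{(\ell)}|\ge cd$. By (2) and (3), $|{\bf E}Z-f^{(\ell)}|\le Ch$ and $|{\bf E}Z'|\le C$. By (4), the standard deviations of $Z$ and $Z'$ have orders $h/\bar z$ and $1/\bar z$.

Choose $A_0$ large. Where $d\ge A_0h$, ${\bf E}Z$ has the sign of $f^{(\ell)}$, and $M=|{\bf E}Z|/\sqrt{{\bf Var}Z}$ is at least $c\bar zd/h$. Also ${\bf E}[\,|Z'|\mid Z=0]\le C(1+M)$. By Theorem 2 for $\pm Z$, the expected number of zeros outside the $I_k$ is at most

$$
C\int_{d\ge Ah}\frac{\bar z}h\,e^{-M^2/4}\,dt\le C\exp(-cA^2\bar z^2).
$$

Crossings alternate in direction. So $I_k$ contains $2J_k+1$ zeros if $Z$ has the sign of $f^{(\ell)}$ at both endpoints. Otherwise the count differs from this by at most two, and that event has probability at most $C\exp(-cA^2\bar z^2)$. $\Box$

**Theorem 7 (Main theorem).** *Let Assumption A hold, and set $\Lambda_N=\sum_{k=1}^KH(\zeta_k)$.*

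*i) ${\bf E}[\hat K]-K\sim2\Lambda_N$.*

*ii) If Assumption B also holds, then for every $j\ge0$,*

$$
{\bf P}[\hat K\ge K+2j+2]=[p_j(\alpha)+o(1)]\,\Lambda_N .
$$

*The probability that $\hat K-K$ is odd or negative is $o(\Lambda_N)$. Furthermore $p_0(\alpha)>0$, so that ${\bf P}[\hat K\ne K]\sim p_0(\alpha)\Lambda_N$.*

*iii) In particular, if $\kappa^{(\ell+1)}$ has a jump and $Nh^{2\ell+3}\to\infty$, then*

$$
{\bf P}[\hat K\ne K]\ \sim\ \frac3{2\pi}\big({\bf E}[\hat K]-K\big)\ \sim\ \frac3\pi\sum_{k=1}^K\frac{\phi(\zeta_k)}{\zeta_k^3},
$$

$$
{\bf P}[\hat K\ge K+2j+2\mid\hat K\ne K]\ \to\ \frac{\binom{2j}j}{(2j+1)16^j}.
$$

Part i) extends Riedel's theorem by removing the Hölder condition and allowing $h\to0$ at any rate. His kernels all satisfy Assumption A. Our conditions on the design and weights are stronger than his for irregular designs, but they place no restriction on $h$ when $D_N=O(1/N)$.

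Parts ii) and iii) cannot be read off from the expectation. The formula in i) has the same form for all kernels, whereas the factor $p_0$ is $1$ for smooth kernels and $3/\pi$ for kernels with a jump. In the latter case, given that the count is wrong, there are $2$, $4$ or $6$ false change points with limiting probabilities $23/24$, $71/1920$ and $143/35840$. These numbers do not depend on $f$, $\ell$, the design or the sizes of the jumps.

Part iii) covers the kernel $\kappa\propto(1-s^2)_+^{\ell+1}$, which minimizes $\|\kappa^{(\ell+1)}\|$ (Müller 1984) and so minimizes the right side of (1) for given $h$. This is the biweight kernel for extrema and the triweight kernel for inflection points.

*Proof of Theorem 7.* Fix $k$. Put $\sigma_0^2={\bf Var}X(u)$, $\sigma_1^2={\bf Var}[X'(u)\mid X(u)]$, $M={\bf E}X(u)/\sigma_0$ and $\eta={\bf E}[X'(u)\mid X(u)=0]/\sigma_1$. By Lemma 1, uniformly on $[-A,A]$,

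$$
\sigma_1/\sigma_0\to\lambda,\qquad M/z\to\lambda u,\qquad \eta/z\to1,\qquad M^2+\eta^2=Q_N(x_k+hu)=q(u)+o(1).
$$

The intensity of downcrossings is

$$
\rho(u)=\frac{\sigma_1}{\sigma_0}\,\phi(M)\,\eta H(\eta). \tag{12}
$$

This is half the remainder integrand in Riedel's form of the Leadbetter–Cryer integral. The ratios of the $z_k$ do not depend on $N$. Passing to subsequences, we may suppose that all the $z_k$ converge to positive limits or that all tend to infinity.

In the first case, $\zeta_k-z_k\to0$, and (12) gives ${\bf E}J_k=H(z_k)[2\Phi(\lambda z_kA)-1]+o(1)$. Part i) follows from Lemma 6 on letting $A\to\infty$.

In the second case, use $H(x)\sim\phi(x)/x^3$. Then, uniformly on $[-A,A]$,

$$
\rho(u)\sim\frac{\lambda}{2\pi z^2}\,e^{-q(u)/2},\qquad q(u)-q(u_*)=[1+o(1)]\lambda^2z^2(u-u_*)^2. \tag{13}
$$

Integration and Lemma 1 iii) yield ${\bf E}J_k\sim\phi(\zeta_k)/z_k^3\sim H(\zeta_k)$. Since $\zeta_k\sim z_k$, we have $\Lambda_N\ge\exp(-\bar z^2)$ for large $N$. Fixing $A$ large enough in Lemma 6 gives

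$$
{\bf E}\Big|\hat K-K-2\sum_kJ_k\Big|=o(\Lambda_N). \tag{14}
$$

This completes the proof of i).

For ii), we count each cluster by one distinguished point, a familiar device in extreme value theory (O'Brien 1987). If $J_k>j$, exactly one downcrossing is followed by exactly $j$ others. If $J_k\le j$, none is. Theorem 2 thus gives the identity

$$
{\bf P}[J_k>j]=\int_{-A}^A\rho(u)\,{\bf P}_u[J(u)=j]\,du .
$$

By (13), the proportion of $\int\rho$ which comes from $|u-u_*|>L/z$ vanishes as $N\to\infty$ and then $L\to\infty$. Theorem 5 now yields

$$
{\bf P}[J_k>j]=[p_j(\alpha)+o(1)]\,H(\zeta_k). \tag{15}
$$

For large $N$, the $J_k$ depend on disjoint sets of observations and are independent. The probability that two of them are nonzero is therefore $O(\Lambda_N^2)=o(\Lambda_N)$. The variable in (14) is an integer, so $\hat K=K+2\sum J_k$ outside an event of probability $o(\Lambda_N)$. Summing (15) over $k$ proves the asymptotic statements in ii).

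Equation (15) also shows that $p_j(\alpha)$ is nonincreasing in $j$. Since these numbers sum to one, $p_0(\alpha)>0$. Part iii) follows from i), ii) and Theorem 3. $\Box$

We finish by determining when $\zeta_k$ can be replaced by the simpler $z_k$.

**Corollary 8.** *Theorem 7 holds with $z_k$ in place of $\zeta_k$ if $Nh^{2\ell+3}\omega_N\to0$. If $f^{(\ell+1)}$ is Hölder of order $\nu\in(0,1]$, it suffices that $Nh^{2\ell+3+\nu}\to0$. For each $\nu$ there is such an $f$ for which this last condition is also necessary for (1).*

*Proof.* Since $\zeta_k\sim z_k$ and $z_k$ is bounded away from zero,

$$
H(\zeta_k)/H(z_k)\sim\exp[-(\zeta_k^2-z_k^2)/2].
$$

Sufficiency follows from Lemma 1 iii).

For necessity, take $t_i=i/N$, $w_i=1$ and an even kernel $\kappa\ge0$. Let $f^{(\ell)}(1/2)=0$ and $f^{(\ell+1)}(t)=1+|t-1/2|^\nu$. Then $m$ is odd and $\Sigma$ is constant and diagonal, so $q$ is even and $u_*=0$. Hence

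$$
\zeta_1^2=z_1^2\Big(1+h^\nu\int|s|^\nu\kappa(s)\,ds\Big)^2+o(1).
$$

The ratio of the two sides of (1) tends to one if and only if $z_1^2h^\nu\to0$. $\Box$

Riedel (1997) states (1) in the wider range $Nh^{2\ell+3+2\nu}\to0$. The example shows that relative accuracy fails in part of that range, since the ratio tends to zero when $Nh^{2\ell+3+\nu}\to\infty$. The formula with $\zeta_k$ remains valid there and beyond.

The logarithmically oversmoothed pilot estimates which motivated his theorem lie within the range of Corollary 8 whenever $f^{(\ell+1)}$ is Hölder. For these estimates, with the minimum variance kernel, the probability of a wrong count is asymptotic to $(3/\pi)\sum_k\phi(z_k)/z_k^3$.
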